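# First order potential reduction beyond the accelerated rate: quadratic and linear programs with ℓ₁-bounded solutions in nearly linear memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex quadratic minimization over the nonnegative orthant of $\mathbb R^n$, and monotone linear complementarity problems, which include linear programs. The matrix has bounded entries and is available only through products with vectors, and a bound on the 1-norm of a solution is known. We give a randomized interior method that reaches accuracy $\epsilon$, relative to these two bounds, with $\tilde{\mathcal O}(\epsilon^{-1/3}+n^{-1/4}\epsilon^{-1/2})$ products for the first problem and $\tilde{\mathcal O}(\epsilon^{-2/3}+n^{-1/4}\epsilon^{-1})$ for the second. It stores $\tilde{\mathcal O}(n)$ real numbers and performs $\tilde{\mathcal O}(n)$ arithmetic operations per product. The classical bounds at this cost per step are $\tilde{\mathcal O}(\epsilon^{-1/2})$ and $\tilde{\mathcal O}(\epsilon^{-1})$.

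## 1 Problem and potential function

Let $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and $F(x)=Mx+q$. We treat two problems. In *case Q*, the matrix $M$ is symmetric and the problem is

$$\begin{array}{rl}\min_x & f(x)=\tfrac12x^TMx+q^Tx\\ \text{s.t.}& x\ge0.\end{array}\tag{1}$$

In *case C*, symmetry is not required and the problem is to find $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0.\tag{2}$$

**Assumptions I**

(A1) $v^TMv\ge0$ for all $v$.

(A2) $|M_{ij}|\le L$ for all $i,j$.

(A3) There is a solution $x^*$ with $\|x^*\|_1\le R$.

(A4) $q$, $L$ and $R$ are given. The matrix is accessed only through *products* $Mv$ and $M^Tv$.

Write $e$ for the all-ones vector, and let $0<\epsilon<1$. We call $y\ge0$ an *$\epsilon$-solution* if

$$\begin{aligned}&f(y)-f(x^*)\le\epsilon LR^2&&\text{in case Q,}\\ &F(y)\ge-\epsilon LR\,e\ \text{ and }\ y^TF(y)\le\epsilon LR^2&&\text{in case C.}\end{aligned}$$

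We count operations on real numbers, including exp, log, square roots and uniform random draws. The notation $\tilde{\mathcal O}$ hides powers of $\log(2n/\epsilon)$.

Skajaa [18] and Ye [21] applied gradient steps to the potential $\rho\log f(x)-\sum_j\log x_j$. The aim was an interior method for linear programs too large for matrix factorization, and [18] asks whether such a method can attain the accelerated rate $\mathcal O(1/\sqrt\epsilon)$. We show that for quadratic $f$, an interior method with a different potential is faster than that rate, at nearly the same cost per step.

Under Assumptions I, the accelerated gradient method [15] and mirror-prox [14] give the first row of the following table. The other two rows follow from Theorem 1. In all three rows, the storage and the work per product are $\tilde{\mathcal O}(n)$.

| Products, up to logarithms | case Q | case C |
|---|---|---|
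| [14, 15] | $\epsilon^{-1/2}$ | $\epsilon^{-1}$ |
| this paper, all $n$ | $\epsilon^{-1/3}+n^{-1/4}\epsilon^{-1/2}$ | $\epsilon^{-2/3}+n^{-1/4}\epsilon^{-1}$ |
| this paper, large $n$ | $\epsilon^{-1/3}$ if $n\ge\epsilon^{-2/3}$ | $\epsilon^{-2/3}$ if $n\ge\epsilon^{-4/3}$ |

The exponents in the last row are not new when only products are counted. The closest work is by I. Karmarkar, O'Carroll and Sidford [6, 7], who solve zero-sum and $\ell_2$-$\ell_1$ matrix games deterministically with $\tilde{\mathcal O}(\epsilon^{-2/3})$ products. For lower bounds with this exponent, see [8] for deterministic and [20] for randomized methods. The method of [7] stores an explicit low-rank model of the matrix and solves auxiliary games with it. That paper leaves improvements in running time and memory open. Theorem 1 provides both in the setting (A4).

The exponent $1/3$ has also been obtained as an oracle bound on the $\ell_1$-ball, for quadratic [16] and general convex functions [12, 13]. Those bounds use the Euclidean smoothness constant, which can be $n$ times larger than $L$. If single entries of $M$ are cheap to access, sampling methods apply and may be faster than ours, see e.g. [2].

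Our potential function depends on two positive vectors $p\le m$. For $u\ge0$ and a small $\delta>0$, it is

$$\phi_u(p,m)=\sum_j(p_j+m_j)-\sum_ju_j\log\frac{p_jm_j}{\delta^2}.\tag{3}$$

Here $p$ is a proximal center, and $m_j$ records the largest value that $p_j$ has taken. The algorithm reduces $\phi_{x^*}$, plus an objective term in case Q, without knowing $x^*$.

The records are the main new ingredient. Because they appear in the potential, we can prove that the iterates satisfy

$$\sum_j\max_k x_j^k=\tilde{\mathcal O}(R),\tag{4}$$

with the maximum inside the sum. We sample index $j$ with probability proportional to $x_j^k$, using the same random threshold in every iteration. By (4), only few indices are ever sampled. Hence one small submatrix of $M$ preconditions every linear system in the run.

## 2 First order potential reduction algorithm

### 2.1 Description of algorithm

After scaling we may assume $L=R=1$. Then $q\ge-e$, because $F(x^*)\ge0$. Fix a parameter $s\in[1,1/\epsilon]$, which determines the size of the stored submatrix, and put

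$$K=\max\{n,1/\epsilon,K_0\},\quad\delta=K^{-20},\quad\zeta=K^{-10},\quad\Lambda=\log(1/\delta),\quad B=\Lambda^3.$$

Here $K_0$ is a sufficiently large absolute constant. We use this without comment when comparing constants, powers of $\Lambda$ and powers of $K$.

Products, quotients, maxima and elementary functions of vectors are componentwise. We write $X=\operatorname{diag}(x)$, $\|\cdot\|$ for the 2-norm, and

$$\|h\|_x^2=\sum_jx_jh_j^2,\qquad\|v\|_M^2=v^TMv.$$

The *state* consists of vectors $x,p,m>0$, an average $y\ge0$ and its total weight $\tau\ge1$. It determines

$$\begin{aligned}a&=\min\{\tau,\sqrt{s\tau}\},&\alpha&=a/(\tau+a)&&\text{in case Q,}\\ a&=\min\{\tau,\sqrt{s/B}\},&\alpha&=1&&\text{in case C,}\end{aligned}$$

and

$$\eta=a\alpha,\qquad g(z)=aF\big(y+\alpha(z-y)\big).$$

The map $g$ is affine with linear part $\eta M$. In both cases $\eta\le s$, and in case C also $\eta^2B\le s$.

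The iterate $x$ will nearly satisfy the *centering equation*

$$\log(x/p)+g(x)=0.\tag{5}$$

This equation describes an entropic proximal step from $p$ [5]. In case Q the step has the contracted form used in [4]. We measure its size by

$$V=\sum_j\Big(x_j\log\frac{x_j}{p_j}-x_j+p_j\Big),\qquad W=\begin{cases}V+\frac\eta4\|x-y\|_M^2&\text{in case Q,}\\ V&\text{in case C.}\end{cases}$$

Every term of $V$ is nonnegative. A superscript $+$ refers to the next state.

**Algorithm.** Start with $\tau=1$, $y=0$, $p=m=\delta e$ and $x=\delta\exp(-aq)$. Repeat the following steps while $\tau<4\Lambda/\epsilon$, and then return $y$.

1. Set
$$\theta=\frac1{40\Lambda(1+\sqrt{sW})},\qquad\tau^+=\tau+\theta a,\qquad y^+=\frac{\tau y+\theta ax}{\tau^+}.$$
2. With $x_\delta=\max\{x,\delta e\}$ and $\tilde p=p^{1-\theta}x_\delta^\theta$, set
$$p^+=\min\{\tilde p,\sqrt{\tilde pm}\},\qquad m^+=\max\{m,\sqrt{\tilde pm}\}.$$
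3. With $\beta=a^+/a-1$, set $x'=x\,(x/x_\delta)^\beta$. Find the vector $h$ of Lemma 3 below, for which $x'\exp(h)$ solves the new centering equation.
4. Draw $\nu$ uniformly from $[-\delta,\delta)^n$ and set $x^+=x'\exp(h+\nu)$.

In step 2, $\log p_j$ moves at half speed whenever it sets a new record. Small steps that keep the entropy metric stable are also used in [1, 6]. The noise in step 4 hides the random choices of the linear solver from later iterates, an idea of Lee and Sidford [9].

We first study the *exact algorithm*, in which $h$ is computed without error.

### 2.2 Convergence of the exact algorithm

Call a state *regular* if

$$\delta e\le p\le m,\qquad e^Tm\le B,\qquad e^Tx\le B,\qquad\|\log(x/p)+g(x)\|_\infty\le\zeta.\tag{6}$$

The initial state is regular. Indeed, $\eta\le a\le1$ and $x\le3\delta e$, and the vector in the last condition is $\eta Mx$.

If $\tilde p_j\le m_j$, step 2 gives $(p_j^+,m_j^+)=(\tilde p_j,m_j)$. Otherwise it replaces both numbers by their geometric mean. Thus $\delta e\le p\le m$ is preserved, $p_j^+$ lies between $p_j$ and $\tilde p_j$, and

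$$m^+\ge m,\qquad p^+m^+=\tilde pm,\qquad p^++m^+\le\tilde p+m.\tag{7}$$

As functions of $\tau$, the weight $a$ is nondecreasing and the ratio $a/\tau\le1$ is nonincreasing. Therefore $0\le\beta\le\theta$.

Define $\Delta=\tau(f(y)-f(x^*))$ in case Q and $\Delta=0$ in case C.

**Lemma 1.** *At a regular state, every $u\ge0$ with $\|u\|_1\le1$ satisfies*

$$\phi_u^+\le\phi_u-\theta g(x)^T(x-u)-\theta V+2B\zeta.\tag{8}$$

*Moreover,*

$$\phi_{x^*}^++\Delta^+\le\phi_{x^*}+\Delta-\theta W+2B\zeta.\tag{9}$$

*Proof.* Put $\hat g=\log(p/x)$. We have $\tilde p\le(1-\theta)p+\theta(x+\delta e)$ and $\log(\tilde p/p)\ge-\theta\hat g$. Also $e^T(x-p)=-\hat g^Tx-V$. Hence (7) gives

$$\phi_u^+-\phi_u\le-\theta\hat g^T(x-u)-\theta V+\theta n\delta.$$

Since $\|\hat g-g(x)\|_\infty\le\zeta$ and $\|x-u\|_1\le B+1$, this proves (8).

In case C, (A1) gives $F(x)^T(x-x^*)\ge F(x^*)^T(x-x^*)\ge0$, and (9) follows.

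In case Q, put $z=(\tau y+ax)/(\tau+a)$, so that $g(x)=a\nabla f(z)$. Then

$$\begin{aligned}f(z)&=f(y)+\nabla f(z)^T(z-y)-\tfrac12\alpha^2\|x-y\|_M^2,\\ f(z)&\le f(x^*)+\nabla f(z)^T(z-x^*).\end{aligned}$$

Add these with weights $\tau$ and $a$. Since $\tau\alpha^2\ge\eta/2$, we obtain

$$(\tau+a)(f(z)-f(x^*))\le\Delta+g(x)^T(x-x^*)-\tfrac\eta4\|x-y\|_M^2.$$

Now $\tau^+y^+=(1-\theta)\tau y+\theta(\tau+a)z$, and the two coefficients sum to $\tau^+$. By convexity,

$$\Delta^+\le\Delta+\theta g(x)^T(x-x^*)-\theta\tfrac\eta4\|x-y\|_M^2.$$

Adding (8) with $u=x^*$ proves (9). □

To analyze step 3, we use a mixed norm of the kind introduced in [10]:

$$|h|_x=\max\{\|h\|_\infty,\sqrt s\,\|h\|_x\}.$$

**Lemma 2.** *Let $x>0$ with $e^Tx\le B$, and let $\eta$ be the parameter of any state. Then $J=(I+\eta MX)^{-1}$ exists, and for all $r$,*

$$\|Jr\|_x\le\|r\|_x,\qquad|(I-J)r|_x\le\sqrt s\,\|r\|_x,\qquad|Jr|_x\le\|r\|_\infty+\sqrt s\,\|r\|_x.\tag{10}$$

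*In case Q, every $v$ also satisfies*

$$|J\eta Mv|_x\le\sqrt{s\eta}\,\|v\|_M.\tag{11}$$

*Proof.* If $r=h+\eta MXh$, then

$$\|r\|_x^2=\|h\|_x^2+\|r-h\|_x^2+2\eta\|Xh\|_M^2.$$

All three terms are nonnegative. So $J$ exists, and $\|h\|_x$ and $\|r-h\|_x$ are at most $\|r\|_x$.

In case C,

$$\|r-h\|_\infty\le\eta\|Xh\|_1\le\eta\sqrt B\,\|h\|_x\le\sqrt s\,\|r\|_x.$$

In case Q, the Cauchy–Schwarz inequality and $M_{jj}\le1$ give $\|Mv\|_\infty\le\|v\|_M$ for all $v$. Thus $\|r-h\|_\infty\le\eta\|Xh\|_M\le\sqrt s\,\|r\|_x$. This proves (10).

For (11), let $h=J\eta Mv$. Then $h=\eta M(v-Xh)$, and so

$$\eta\|v\|_M^2=\eta\|v-Xh\|_M^2+\eta\|Xh\|_M^2+2\|h\|_x^2.$$

It follows that $\|h\|_x\le\sqrt\eta\,\|v\|_M$ and $\|h\|_\infty\le\eta\|v-Xh\|_M\le\eta\|v\|_M$. Now use $\eta\le s$. □

**Lemma 3.** *At a regular state, define*

$$J=(I+\eta^+MX')^{-1},\qquad r=-\log(x'/p^+)-g^+(x'),$$

$$T(h)=Jr-(I-J)\xi(h),\qquad\text{where }\ \xi(h)=\exp(h)-e-h.$$

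*Then $|Jr|_{x'}\le1/8$. On the ball $|h|_{x'}\le1/4$, the map $T$ is a contraction with factor $1/3$, and its values have norm at most $5/24$. If $h$ is its fixed point, then $x'\exp(h)$ solves the new centering equation. Furthermore, the new state satisfies the last condition of* (6)*, and*

$$x^+\le2x,\qquad\|h+\nu\|_{x'}\le5\theta\Lambda\sqrt W+5\zeta\sqrt B.\tag{12}$$

*Proof.* We split $r$ into a part caused by the change in $p$ and $a$, a part caused by the change in $y$ and $\alpha$, and a small error.

Put $d=\log(x_\delta/p)$ and $t=\log(x/p)$. By (6), we have $\|d\|_\infty\le2\Lambda$, $t_j\le2\Lambda$ and $|d_j|\le|t_j|$. The $j$'th term of $V$ is

$$x_j\big(\exp(-t_j)-1+t_j\big)\ge\frac{x_jt_j^2}{2+\max\{t_j,0\}}.$$

Since $x'\le x$, it follows that $\|d\|_{x'}\le\Lambda\sqrt V$. The vector $r_1=\log(p^+/p)+\beta d$ is bounded componentwise in absolute value by $2\theta|d|$. Therefore

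$$\|r_1\|_\infty\le4\theta\Lambda,\qquad\|r_1\|_{x'}\le2\theta\Lambda\sqrt W.\tag{13}$$

Next we claim that, for some $v$,

$$g^+(x)=(1+\beta)g(x)+\eta^+Mv,\qquad\sqrt{\eta^+}\,\|v\|_M\le\theta\Lambda\sqrt W.\tag{14}$$

In case C this holds with $v=0$. In case Q, we have $y^++\alpha^+(x-y^+)=y+\alpha'(x-y)$ with $1-\alpha'=\tau/(\tau^++a^+)$. Hence

$$0\le\alpha'-\alpha=\frac{\tau(\theta+\beta)a}{(\tau+a)(\tau^++a^+)}\le2\theta\alpha^+.$$

The identity in (14) holds with $v=(\alpha'-\alpha)(x-y)/\alpha^+$. Since $\eta^+\le(1+\theta)^2\eta$, we get $\sqrt{\eta^+}\|v\|_M\le6\theta\sqrt W$, which proves the claim.

Substituting (14) and $\log x'=\log x+\beta(t-d)$ into the definition of $r$ gives

$$r=r_1-\eta^+Mv+r_2,\qquad r_2=\eta^+M(x-x')-(1+\beta)(t+g(x)).$$

The vectors $x$ and $x'$ differ only where $x_j<\delta$. Thus $\|r_2\|_\infty\le sn\delta+2\zeta\le3\zeta$. Lemma 2, (13) and (14) now give

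$$\begin{aligned}\|Jr\|_{x'}&\le3\theta\Lambda\sqrt W+3\zeta\sqrt B,\\ |Jr|_{x'}&\le4\theta\Lambda(1+\sqrt{sW})+3\zeta(1+\sqrt{sB})\le\tfrac18.\end{aligned}\tag{15}$$

On $[-1/4,1/4]$, each component of $\xi$ has Lipschitz constant less than $1/3$. By (10), any two points of the ball satisfy

$$|T(h_1)-T(h_2)|_{x'}\le\tfrac13\sqrt s\,\|h_1-h_2\|_{x'}.$$

As $T(0)=Jr$, this proves the contraction property and the bound $1/8+1/12=5/24$. It also shows that the fixed point has $\|h\|_{x'}\le\frac32\|Jr\|_{x'}$. Together with (15) and $\|h\|_\infty\le1/4$, this gives (12).

The equation $h=T(h)$ is equivalent to $h+\eta^+MX'(\exp(h)-e)=r$. This is the new centering equation for $\hat x=x'\exp(h)$. Finally,

$$\|\log(x^+/p^+)+g^+(x^+)\|_\infty=\|\nu+\eta^+M(x^+-\hat x)\|_\infty\le\delta+4s\delta B\le\zeta.\qquad\square$$

We can now prove (4) and bound the number of iterations. Put

$$\mathcal N=\begin{cases}s+1/\sqrt{s\epsilon}&\text{in case Q,}\\ s+1/(\epsilon\sqrt s)&\text{in case C.}\end{cases}$$

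**Proposition 1.** *For every outcome of the noise, all states of the exact algorithm are regular, and it returns an $\epsilon$-solution after $\tilde{\mathcal O}(\mathcal N)$ iterations. This number is less than $K^2$, and the iterates satisfy*

$$\sum_j\max_kx_j^k\le B.\tag{16}$$

*Proof.* Suppose that $k\le K^2$ iterations have been performed, all from regular states. Sums without an index below run over these iterations.

*The records.* Initially $\phi_{x^*}=2n\delta$ and $\Delta\le1/2$, since $f(0)-f(x^*)=\frac12\|x^*\|_M^2$ in case Q. Summing (9) shows that at state $k$,

$$\phi_{x^*}+\Delta+\sum\theta W\le1.$$

With $\sigma=e^Tm$, definition (3) gives $\phi_{x^*}\ge\sigma-2\log\sigma-2\Lambda\ge\sigma/2-1-2\Lambda$. Therefore

$$e^Tm\le6\Lambda,\qquad\Delta\le3\Lambda,\qquad\sum\theta W\le3\Lambda.\tag{17}$$

*The iterates.* In a given iteration, call $j$ *high* if $x_j\ge8p_j$. The $j$'th term of $V$ is then at least $x_j$, so $\sum_{j\text{ high}}x_j\le\min\{W,B\}$. By $x'\le x$, the Cauchy–Schwarz inequality and (12),

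$$\sum_{j\text{ high}}\max\{x_j^+-x_j,0\}\le2\sum_{j\text{ high}}x_j'|h_j+\nu_j|\le10\theta\Lambda W+10\zeta B.$$

If $j$ is not high, then $x_j^+\le16p_j\le16m_j$. Also $x_j^0\le3\delta$, and $m$ never decreases. So $\max_{i\le k}x_j^i$ is at most $16m_j^k$ plus the increases of $x_j$ in those iterations in which $j$ was high. By (17),

$$\sum_j\max_{i\le k}x_j^i\le96\Lambda+30\Lambda^2+10\zeta BK^2\le B.$$

Together with (17) and Lemma 3, this shows that state $k$ is regular.

*The number of iterations.* Regard $a$ as a function of $\tau$. Since $a^+\le2a$, we have $\theta\le2\int_\tau^{\tau^+}dt/a(t)$. The weight $\tau$ never exceeds $8\Lambda/\epsilon$, so

$$\sum\theta\le2\int_1^{8\Lambda/\epsilon}\frac{dt}{a(t)}=\tilde{\mathcal O}(\mathcal N).$$

The definition of $\theta$ and (17) yield

$$k=40\Lambda\sum\theta(1+\sqrt{sW})\le40\Lambda\Big(2\sum\theta+s\sum\theta W\Big)=\tilde{\mathcal O}(\mathcal N).$$

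As $\mathcal N\le2K$, this is less than $K^2$. The induction therefore covers the whole run.

*The output.* At termination $\tau\ge4\Lambda/\epsilon$. In case Q, the bound $\Delta\le3\Lambda$ finishes the proof.

In case C, we have $\tau F(y)=q+\sum\theta g(x)$. By (6) and (7),

$$-\theta g(x)\le\log\frac{p^+m^+}{pm}+\zeta e.$$

The logarithms telescope, and their sum is at most $2\log(6\Lambda/\delta)\le3\Lambda$ in every component. Since $q\ge-e$, we get $\tau F(y)\ge-4\Lambda e$.

The function $z\mapsto z^TF(z)$ is convex and vanishes at $0$. Using (8) with $u=0$, and $\phi_0\ge0$, we obtain

$$\tau\,y^TF(y)\le\sum\theta g(x)^Tx\le2n\delta+2B\zeta K^2\le1.$$

Thus $y$ is an $\epsilon$-solution. □

### 2.3 Solving the linear systems

It remains to carry out step 3 with few products and little memory. We need a standard sampling estimate.

**Lemma 4.** *Let $z_1,\dots,z_n$ be vectors of dimension at most $n$. Form $S$ by including each $j$ independently with a positive probability $\pi_j\ge\min\{1,\Gamma\|z_j\|^2\}$. Put*

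$$E=I+\sum_jz_jz_j^T,\qquad\tilde E=I+\sum_{j\in S}z_jz_j^T/\pi_j.$$

*Then $\frac12E\preceq\tilde E\preceq\frac32E$, except with probability at most $2n\exp(-\Gamma/10)$.*

*Proof.* The matrix Bernstein inequality [19] applies to independent symmetric mean-zero matrices $Y_j$ of order at most $n$ with $\|Y_j\|\le b$ and $\|\sum_j\mathbb EY_j^2\|\le c$. It states that

$$\Pr\Big(\Big\|\sum_jY_j\Big\|\ge t\Big)\le2n\exp\Big(-\frac{t^2/2}{c+bt/3}\Big).$$

Take $Y_j=(\mathbf 1_{j\in S}/\pi_j-1)E^{-1/2}z_jz_j^TE^{-1/2}$, which vanishes if $\pi_j=1$. The hypotheses hold with $b=c=1/\Gamma$. Now set $t=1/2$. □

Before the run, draw $2n$ independent uniform thresholds $\omega_j,\bar\omega_j\in[0,1]$. In each iteration, let

$$\pi_j=\min\{1,\Lambda^2sx_j'\},\qquad S=\{j:\omega_j\le\pi_j\},\qquad\bar S=\{j:\bar\omega_j\le\pi_j\}.$$

The next lemma uses nested sampled preconditioners, following [3, 17]. Only the innermost matrix is stored. The others are applied through products with $M$ and $M^T$.

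**Lemma 5.** *Fix a regular state independent of the thresholds, and suppose the entries $M_{ij}$ with $i,j\in S\cup\bar S$ are known. With $\tilde{\mathcal O}(1)$ products and $\tilde{\mathcal O}(n+s^2)$ operations and storage, one can compute $\tilde h$ such that $\|\tilde h-h\|_\infty\le\delta^2$ with probability at least $1-K^{-5}$.*

*Proof.* In this proof we write $x,\eta$ for $x',\eta^+$, and put $N=\eta X^{1/2}MX^{1/2}$.

*Reduction to linear systems.* Iterate $T$ from $0$, evaluating it with error at most $\delta^2/2$ in the norm $|\cdot|_x$. By Lemma 3, the iterates stay in the ball, and $\mathcal O(\Lambda)$ steps suffice. Each step applies $J$ to one vector $c=r+\xi(h)$. This vector has norm $K^{\mathcal O(1)}$, because $r=(I+\eta MX)Jr$. We use the formula

$$Jc=c-\eta MX^{1/2}(I+N)^{-1}X^{1/2}c.$$

By *solving* with a matrix $C$ we mean computing $C^{-1}b$ with error at most $K^{-\ell}\|b\|$, for any prescribed constant $\ell$. It suffices to solve with $I+N$.

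*Two solvers.* Write $C\sim D$ if $D/4\preceq C\preceq4D$. Suppose this holds, and both matrices have their eigenvalues in $[1,\kappa]$ with $\kappa=K^{\mathcal O(1)}$. The iteration

$$z^+=z+\tfrac14D^{-1}(b-Cz)$$

contracts the error in the $C$-norm by the factor $15/16$. If $D^{-1}$ is applied with error at most $1/(32\kappa)$ times the norm of its argument, the factor is still at most $31/32$. So a solve with $C$ takes $\mathcal O(\Lambda)$ multiplications by $C$ and solves with $D$.

We also use randomized coordinate descent for $Cz=b$ with $C\succeq I$. It picks $j$ with probability $C_{jj}/\operatorname{tr}C$ and solves the $j$'th equation for $z_j$. Each step multiplies the expected squared error in the $C$-norm by at most $1-1/\operatorname{tr}C$ [11]. By Markov's inequality, $\mathcal O(\Lambda\operatorname{tr}C)$ steps give a solve, except with probability $K^{-10}$.

*The samples.* Both $S$ and $\bar S$ have expected size at most $\Lambda^2sB$. By the Chernoff bound, we may assume both sizes are at most $2\Lambda^2sB$. Let $P$ be the matrix with columns $e_j/\sqrt{\pi_j}$, $j\in S$, where $e_j$ is the $j$'th unit vector. Define $\bar P$ from $\bar S$ in the same way. Then

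$$\|X^{1/2}P\|_F^2=\sum_{j\in S}\frac{x_j}{\pi_j}\le B+\frac{|S|}{\Lambda^2s}\le3B,\tag{18}$$

and likewise for $\bar P$. In particular, all system matrices below, and the factors $P^TN$ and $NP$, have norm $K^{\mathcal O(1)}$.

*Case C.* Put $G=P^TN$ and $H=P^TN\bar P$. Row $j$ of $N$ has squared norm at most $\eta^2Bx_j\le sx_j$. By (18), column $j$ of $G$ has squared norm at most $3sx_j$. Apply Lemma 4 to the rows of $N$ with $\Gamma=\Lambda^2$. Then, conditionally on $S$, apply it to the columns of $G$ with the sample $\bar S$ and $\Gamma=\Lambda^2/3$.

By (A1), the matrix $(I+N)^T(I+N)$ lies between $I+N^TN$ and $2(I+N^TN)$. Therefore

$$(I+N)^T(I+N)\sim I+G^TG,\qquad I+GG^T\sim I+HH^T.$$

The two relations are linked by

$$(I+G^TG)^{-1}=I-G^T(I+GG^T)^{-1}G.$$

Through the normal equations, a solve with $I+N$ thus takes $\mathcal O(\Lambda^2)$ products and solves with $I+HH^T$.

The matrix $H$ is known explicitly. It has $\tilde{\mathcal O}(s)$ rows and columns, and $\|H\|_F^2\le9\eta^2B^2\le9sB$. If we maintain $H^Tz$, one coordinate step costs $\tilde{\mathcal O}(s)$ operations. So a solve with $I+HH^T$ costs $\tilde{\mathcal O}(s^2)$.

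*Case Q.* Let $Z=N^{1/2}$, which is used only in the analysis. Its $j$'th column has squared norm $N_{jj}\le sx_j$. So Lemma 4 applies with $\Gamma=\Lambda^2$, $E=I+N$ and $\tilde E=I+ZPP^TZ$. Put

$$H=P^TNP,\qquad\tilde N=NP(I+H)^{-1}P^TN.$$

The Woodbury identity gives $N-\tilde N=Z\tilde E^{-1}Z$, which lies between $0$ and $2I$. Hence $I+N\sim I+\tilde N$. A second use of that identity gives

$$(I+\tilde N)^{-1}=I-NPC^{-1}P^TN,\qquad C=I+H+P^TN^2P=I+P^TZEZP.$$

Replacing $E$ by $\tilde E$ in the last expression produces $I+H+H^2$. This lies between $\frac34(I+H)^2$ and $(I+H)^2$, so $C\sim(I+H)^2$.

A solve with $I+N$ therefore takes $\mathcal O(\Lambda^2)$ products and solves with $I+H$. The matrix $H$ is known explicitly, and $\operatorname{tr}H\le3sB$ by (18). Each solve with $I+H$ thus costs $\tilde{\mathcal O}(s^2)$ operations.

In either case, the sampling estimates fail with probability $\mathcal O(n\exp(-\Lambda^2/30))$, and there are $\mathcal O(\Lambda^3)$ calls of coordinate descent. The total failure probability is at most $K^{-5}$. □

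### 2.4 Complexity of the implemented algorithm

The *implemented algorithm* uses $\tilde h$ from Lemma 5 in place of $h$. It keeps the set $U$ of all indices sampled so far, together with the submatrix $M_{UU}$. When $j$ first enters $U$, it computes $Me_j$ and $M^Te_j$ and retains only the entries indexed by $U$. It reports failure if $|U|>4\Lambda^2sB$, or if it exceeds the iteration bound of Proposition 1 or the operation bound of Lemma 5.

**Theorem 1.** *Let Assumptions I hold, and let $0<\epsilon<1$ and $1\le s\le1/\epsilon$. With probability at least $1-1/K$, the implemented algorithm returns an $\epsilon$-solution. The number of products is*

$$\tilde{\mathcal O}\Big(s+\frac1{\sqrt{s\epsilon}}\Big)\ \text{ in case Q},\qquad\tilde{\mathcal O}\Big(s+\frac1{\epsilon\sqrt s}\Big)\ \text{ in case C}.$$

*The algorithm stores $\tilde{\mathcal O}(n+s^2)$ real numbers and performs $\tilde{\mathcal O}(n+s^2)$ further operations per product.*

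*Proof.* The resource bounds follow from the stopping rules and Lemma 5. Building $M_{UU}$ takes $2|U|=\tilde{\mathcal O}(s)$ products over the whole run. It remains to bound the failure probability.

Run the exact algorithm with noise $\nu^0,\nu^1,\dots$. Its states are independent of the thresholds. Along this run, $j$ can belong to one of the sets $S$ only if

$$\omega_j\le\Lambda^2s\max_kx_j^k.$$

Given the noise, these events are independent. By (16), their probabilities sum to at most $\Lambda^2sB$. The same holds for $\bar S$. So the Chernoff bound gives $|U|\le4\Lambda^2sB$, except with probability $K^{-5}$.

At state $k$ of the exact run, apply the procedure of Lemma 5 and call the result $\tilde h^k$. Set $\tilde h^k=0$ if the procedure stops without a result. There are fewer than $K^2$ iterations. Hence, except with probability $K^{-3}$, we have $\|\tilde h^k-h^k\|_\infty\le\delta^2$ for all $k$.

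Define $\tilde\nu^k\in[-\delta,\delta)^n$ componentwise by

$$\tilde\nu^k\equiv\nu^k+h^k-\tilde h^k\pmod{2\delta}.$$

Condition on the thresholds, all random numbers used by coordinate descent, and $\nu^0,\dots,\nu^{k-1}$. Then the shift $h^k-\tilde h^k$ is fixed, so $\tilde\nu^k$ is uniform. After the exact run has ended, put $\tilde\nu^k=\nu^k$. The vectors $\tilde\nu^k$ are thus independent, uniform, and independent of the other random choices. We may use them as the noise of the implemented algorithm.

Suppose the two runs agree at state $k$ and no reduction modulo $2\delta$ takes place. Then $\tilde h^k+\tilde\nu^k=h^k+\nu^k$, and they agree at state $k+1$. When $\|\tilde h^k-h^k\|_\infty\le\delta^2$, a reduction has probability at most $n\delta/2$.

So the two runs coincide, except with probability at most

$$K^{-5}+K^{-3}+K^2n\delta\le1/K.$$

Proposition 1 completes the proof. □

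**Corollary 1.** *Under Assumptions I, an $\epsilon$-solution can be found with probability at least $1-1/K$ using*

$$\tilde{\mathcal O}\big(\epsilon^{-1/3}+n^{-1/4}\epsilon^{-1/2}\big)\ \text{ products in case Q},\qquad\tilde{\mathcal O}\big(\epsilon^{-2/3}+n^{-1/4}\epsilon^{-1}\big)\ \text{ in case C},$$

*with $\tilde{\mathcal O}(n)$ storage and $\tilde{\mathcal O}(n)$ further operations per product.*

*Proof.* Take $s=\min\{\sqrt n,\epsilon^{-1/3}\}$ in case Q and $s=\min\{\sqrt n,\epsilon^{-2/3}\}$ in case C. □

## 3 Applications to large problems

**Linear programs.** Consider $\min\{c^Tu:Au\ge b,\ u\ge0\}$ and its dual $\max\{b^Tv:A^Tv\le c,\ v\ge0\}$. Together they form problem (2) with

$$x=\begin{pmatrix}u\\v\end{pmatrix},\qquad M=\begin{pmatrix}0&-A^T\\A&0\end{pmatrix},\qquad q=\begin{pmatrix}c\\-b\end{pmatrix}.$$

Suppose $|A_{ij}|\le L$ and some optimal pair has $\|u^*\|_1+\|v^*\|_1\le R$. An $\epsilon$-solution violates no primal or dual constraint by more than $\epsilon LR$, and it has $c^Tu-b^Tv\le\epsilon LR^2$. If $n\ge\epsilon^{-4/3}$ and one product costs $t_A$ operations, we find it in $\tilde{\mathcal O}((t_A+n)\epsilon^{-2/3})$ operations. No matrix is factored.

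**Zero-sum games.** Shift the payoffs from $[-1,1]$ to $[1,3]$, and take $b$ and $c$ above to be all-ones vectors. Then $L=3$ and $R=2$ are valid. With $\gamma=6\epsilon$, the output satisfies

$$Au\ge(1-\gamma)e,\qquad A^Tv\le(1+\gamma)e,\qquad e^Tu-e^Tv\le2\gamma.$$

In particular, $e^Tu\ge(1-\gamma)/3$. For small $\epsilon$, the normalized strategies therefore have duality gap at most

$$\frac{1+\gamma}{e^Tv}-\frac{1-\gamma}{e^Tu}=\mathcal O(\epsilon).$$

So when $n\ge\epsilon^{-4/3}$, the product count of [7] is attained with nearly linear memory and overhead. A product can be computed in one pass over the entries of $A$. Hence Corollary 1 also bounds the number of passes needed with $\tilde{\mathcal O}(n)$ stored numbers.

**Nonnegative least squares.** Minimizing $\frac12\|Ax-b\|^2$ over $x\ge0$ is case Q with $M=A^TA$, and $L$ is the largest squared column norm of $A$. In image restoration, $A$ is often a convolution, so a product costs $\mathcal O(n\log n)$ operations. For $n\ge\epsilon^{-2/3}$, the total cost is then $\tilde{\mathcal O}(n\epsilon^{-1/3})$. The accelerated gradient bound in the same parameters is $\tilde{\mathcal O}(n\epsilon^{-1/2})$.

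**Limits of the result.** Our bounds use $\max_{ij}|M_{ij}|$ and $\|x^*\|_1$. Bounds in terms of $\|M\|$ and $\|x^*\|$ are not comparable to them, and can be smaller when the solution is spread over many coordinates. We do not treat nonquadratic objectives, or the particular accelerated recursion proposed in [18]. The logarithmic factors are large, and we have neither analyzed rounding errors nor run experiments. We do not know whether the terms containing $n^{-1/4}$ are necessary in nearly linear memory.

## References

[1] Carmon, Y., Jambulapati, A., Jiang, Q., Jin, Y., Lee, Y.T., Sidford, A., Tian, K.: *Acceleration with a ball optimization oracle.* Proc. NeurIPS (2020).

[2] Carmon, Y., Jin, Y., Sidford, A., Tian, K.: *Coordinate methods for matrix games.* Proc. FOCS (2020).

[3] Dereziński, M., Musco, C., Yang, J.: *Faster linear systems and matrix norm approximation via multi-level sketched preconditioning.* Proc. SODA (2025).

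[4] Doikov, N., Nesterov, Yu.: *Contracting proximal methods for smooth convex optimization.* SIAM J. Optim. 30, 3146–3169 (2020).

[5] Eckstein, J.: *Nonlinear proximal point algorithms using Bregman functions, with applications to convex programming.* Math. Oper. Res. 18, 202–226 (1993).

[6] Karmarkar, I., O'Carroll, L., Sidford, A.: *Solving zero-sum games with fewer matrix-vector products.* Proc. FOCS (2025).

[7] Karmarkar, I., O'Carroll, L., Sidford, A.: *Solving matrix games with near-optimal matvec complexity.* arXiv:2601.02347 (2026).

[8] Kornowski, G., Shamir, O.: *The oracle complexity of simplex-based matrix games.* arXiv:2412.06990, revised version.

[9] Lee, Y.T., Sidford, A.: *Efficient inverse maintenance and faster algorithms for linear programming.* Proc. FOCS (2015).

[10] Lee, Y.T., Sidford, A.: *Solving linear programs with sqrt(rank) linear system solves.* arXiv:1910.08033 (2019).

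[11] Leventhal, D., Lewis, A.S.: *Randomized methods for linear constraints: convergence rates and conditioning.* Math. Oper. Res. 35, 641–654 (2010).

[12] Loginov, T., Gasnikov, A., Dorn, Y., Shestakov, A., Tupitsa, N., Osmanov, O., Dvinskikh, D.: *The complexity of convex optimization with mismatched geometry.* arXiv:2609.32910 (2026).

[13] Martínez-Rubio, D., Bullins, B., Guzmán, C., Molina, M.: *Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization.* arXiv:2609.21880 (2026).

[14] Nemirovski, A.: *Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems.* SIAM J. Optim. 15, 229–251 (2004).

[15] Nesterov, Yu.: *Smooth minimization of non-smooth functions.* Math. Program. 103, 127–152 (2005).

[16] Ouyang, Y.: *An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball.* arXiv:2609.10314 (2026).

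[17] Rudi, A., Carratino, L., Rosasco, L.: *FALKON: an optimal large scale kernel method.* Proc. NeurIPS (2017).

[18] Skajaa, A.: Note on a first order potential reduction algorithm. Manuscript (August 2012).

[19] Tropp, J.A.: *User-friendly tail bounds for sums of random matrices.* Found. Comput. Math. 12, 389–434 (2012).

[20] Wu, W., Fang, C.: *Randomized matvec lower bounds for simplex-based matrix games.* arXiv:2610.02095 (2026).

[21] Ye, Y.: *On a first-order potential reduction algorithm for linear programming.* Manuscript, Stanford University (2015).
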